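\documentclass[11pt]{article}
\usepackage{microtype}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Beyond Symmetric Losses: Sharp Conditions for Period-Two Oscillation of Gradient Descent in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ma, Kunin, Wu and Ying explained the Edge of Stability phenomenon by proving that gradient descent (GD) on a subquadratic loss converges to a 2-periodic solution when the minimum is unstable. Their loss is an even function of one variable, or a sum of such functions in orthogonal directions. In this work, we remove the separability and determine how much symmetry is needed. We measure the asymmetry $\eps$ of a convex loss by comparing points with opposite gradients. In any dimension, with condition number $\kappa$, we prove that every bounded trajectory is asymptotically 2-periodic at {\it every} learning rate if $\eps\leq\sqrt2/(\sqrt\kappa+4)$. For analytic losses the trajectory converges to a single periodic solution. The constant $\sqrt2$ is optimal, because attracting 4-periodic solutions occur with $\eps\leq\sqrt2/(\sqrt\kappa-1)$. In one dimension, we show that the original theorem holds whenever the curvatures at points of opposite slope differ by a factor of at most $4$, and that $4$ is optimal. For even losses we obtain global convergence with no restriction on the condition number, which covers interpolating robust regression on arbitrary data.
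\end{abstract}

\section{Introduction}
Neural networks are often trained with a learning rate at which nearby minima are linearly unstable. The iterates of gradient descent (GD) then oscillate, while the largest eigenvalue of the Hessian stays close to $2/\eta$, where $\eta$ is the learning rate. This is the Edge of Stability (EoS) phenomenon~\cite{cohen}. Ma, Kunin, Wu and Ying~\cite{ma} traced it to subquadratic growth of the loss. Their main theorem concerns an even convex function $f:\RR\to\RR$ whose second derivative decreases strictly to $0$ as $|x|$ grows. It states that GD converges to the minimum if $\eta\leq2/f''(0)$, and that for every larger $\eta$ it converges to a 2-periodic solution from almost every initialization.

The strength of this theorem is that it is global in both the initialization and the learning rate. However, its proof uses the ordering of the real line and the exact identity $f(x)=f(-x)$. The multi-dimensional version in~\cite{ma} treats losses that split into independent one-dimensional problems, and for general subquadratic losses only boundedness is proved. Some restriction is unavoidable, since GD on convex losses can have longer cycles~\cite{meng}.

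In this work, we show that coupling between directions is harmless, and that period two survives up to an explicit amount of asymmetry. We pair each point $x$ with its \textbf{mirror point} $Rx$, at which the gradient is $-\nabla f(x)$. The \textbf{asymmetry} $\eps$ is the Lipschitz constant of the midpoint $(x+Rx)/2$ as a function of the half-difference $(x-Rx)/2$. It vanishes for even functions.

Our results are the following.
\begin{enumerate}
\item In the one-dimensional setting of~\cite{ma}, evenness can be replaced by $f''(x)\leq4f''(Rx)$ (Theorem~\ref{thm:1d}).

\item Our main result (Theorem~\ref{thm:main}) holds in any dimension, with no separability and no monotonicity of the curvature. Suppose that $\mu I\preceq\nabla^2f\preceq LI$ on a ball around a bounded trajectory. Then the trajectory is asymptotically 2-periodic if
\[
\frac{2\eps}{1+\eps}<\eta\mu\qquad\text{or}\qquad \eps\leq\frac{\sqrt2}{\sqrt{L/\mu}+4}.
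\]
The second condition does not involve the learning rate. If $f$ is analytic, the trajectory converges to one periodic solution.

\item For even analytic subquadratic losses with positive definite Hessian, every trajectory converges to a periodic solution $\{\pm x_\eta\}$, and the sharpness at $x_\eta$ is at most $2/\eta$ for almost every initialization (Theorem~\ref{thm:even}).

\item We construct attracting 4-periodic solutions showing that the factor $4$, the first condition above, and the constant $\sqrt2$ in the second condition are all optimal (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}).
\end{enumerate}

\paragraph{Related works.}
Later results on 2-periodic solutions for general losses are, to our knowledge, local. Chen and Bruna~\cite{chen} give a one-dimensional criterion for their existence just above the stability threshold, and prove global convergence for a particular quartic loss. Gan~\cite{gan} proves convergence of the two-step iterates under that criterion. Mulayoff and Stich~\cite{mulayoff} find the multivariate criterion for a simple top eigenvalue, and MacDonald and Vidal~\cite{macdonald} prove convergence to a 2-periodic solution near a manifold of flat minima. These local results need no symmetry, but they require the learning rate to be close to the threshold and the iterates to be close to a minimum. We require neither.

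Three earlier ideas are close to our method. Litman~\cite{litman} introduces, near a critical point, the map from half-amplitude to midpoint whose Lipschitz constant is our $\eps$. He also introduces a reduced potential whose critical points are the 2-periodic solutions, and uses it to study their bifurcation. Our function $V$ in~\eqref{eqn:V} is a negative multiple of this potential, evaluated at $(x-Rx)/2$. What we add is its dissipation along whole trajectories. Bartlett, Long and Bousquet~\cite{bartlett} show that changing the sign of every other iterate turns sharpness-aware minimization on a quadratic into descent on a potential. For $\eps=0$, our Lemma~\ref{lm:energy} is the same device applied to GD. Finally, period-two theorems for symmetric networks and cyclically monotone maps are classical~\cite{poljak,marcus}. For GD they correspond to the regime $\eta\mu\geq1$, in which our first condition always holds.

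\paragraph{Organization of the paper.}
Section~\ref{sec:mirror} defines the asymmetry and gives two inequalities. Section~\ref{sec:eos} proves the convergence theorems, first in one dimension and then in general. Section~\ref{sec:sharp} constructs the examples of period four, and Section~\ref{sec:summary} lists what remains open.

\section{Mirror points and the asymmetry of a loss}\label{sec:mirror}
Throughout the paper, $f:\RR^n\to\RR$ is twice continuously differentiable, $\nabla^2f$ is positive definite everywhere, and the minimum is $f(0)=0$. Then $\nabla f$ is a $C^1$ diffeomorphism onto an open convex set $\Omega$, by~\cite[Theorem 26.5]{rockafellar} and the inverse function theorem. We assume $\Omega=-\Omega$, which is automatic if $f$ is even or strongly convex. Write
\[
X=(\nabla f)^{-1},\qquad P(g)=DX(g)=\big(\nabla^2f(X(g))\big)^{-1}.
\]
The GD iteration is
\[
x_{t+1}=G(x_t),\qquad G(x)=x-\eta\nabla f(x).
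\]
We write $B_\rho$ for the closed ball of radius $\rho$ centered at $0$.

\begin{definition}\label{def:asym}
The mirror point of $x$ is $Rx=X(-\nabla f(x))$. The asymmetry of $f$ is the smallest $\eps\geq0$ such that
\begin{equation}\label{eqn:asym}
\|(x+Rx)-(y+Ry)\|\leq\eps\,\|(x-Rx)-(y-Ry)\|\qquad\text{for all }x,y\in\RR^n.
\end{equation}
We only consider functions with $\eps<1$, and we put $k=(1+\eps)/(1-\eps)$.
\end{definition}

The map $R$ is an involution and $R0=0$. If $f$ is even, then $Rx=-x$, $\eps=0$ and $k=1$. For $n=1$, inequality~\eqref{eqn:asym} says that the difference quotients of $-R$ lie in $[1/k,k]$, so
\begin{equation}\label{eqn:k1d}
k=\sup_{x}\frac{f''(x)}{f''(Rx)}=\sup_{g\in\Omega}\frac{P(-g)}{P(g)}.
\end{equation}
Replacing $f$ by $\eta f$ changes none of $R$, $\eps$ and $k$. Hence we may take $\eta=1$ in proofs.

Let $D(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x)\geq0$ be the Bregman divergence. The first lemma compares it with its mirror image.

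\begin{lemma}\label{lm:mirror}
The map $R$ is $k$-Lipschitz, and for all $x,y\in\RR^n$,
\[
|D(y,x)-D(Ry,Rx)|\leq\eps\big(D(y,x)+D(Ry,Rx)\big).
\]
Equivalently, each of the two divergences is at most $k$ times the other.
\end{lemma}

\begin{proof}
With $u=x-y$ and $v=Ry-Rx$, inequality~\eqref{eqn:asym} gives $\|v\|-\|u\|\leq\eps(\|u\|+\|v\|)$, that is, $\|v\|\leq k\|u\|$. Differentiating $\nabla f(Rx)=-\nabla f(x)$ gives $(\nabla^2f(Rx))^{-1}\nabla^2f(x)=-DR(x)$. The eigenvalues of this matrix are therefore at most $k$. Hence $\nabla^2f(x)\preceq k\nabla^2f(Rx)$, and so $P(-g)\preceq kP(g)$ on $\Omega$.

Let $s=\nabla f(y)-\nabla f(x)$ and $g_\tau=\nabla f(x)+\tau s\in\Omega$ for $\tau\in[0,1]$. The derivative of $D(X(g_\tau),x)$ in $\tau$ is $\tau s^TP(g_\tau)s$. Applying this to both pairs of points, we get
\[
D(y,x)=\int_0^1\tau\,s^TP(g_\tau)s\,d\tau,\qquad D(Ry,Rx)=\int_0^1\tau\,s^TP(-g_\tau)s\,d\tau.
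\]
Each integrand is at most $k$ times the other.
\end{proof}

The second lemma follows from the interpolation inequality for smooth strongly convex functions~\cite{taylor}. We include the proof because we only assume curvature bounds on a ball.

\begin{lemma}\label{lm:interp}
Suppose $\mu I\preceq\nabla^2f\preceq LI$ on $B_{3\rho}$ with $\mu>0$, and let $r=\sqrt{\mu/L}$. For $x,y\in B_\rho$,
\[
(1+r)D(y,x)\geq\frac\mu2\|y-x\|^2+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.
\]
\end{lemma}

\begin{proof}
Equality holds if $L=\mu$, so let $L>\mu$. Put $u=y-x$, $s=\nabla f(y)-\nabla f(x)$ and $\phi(w)=D(w,x)-\frac\mu2\|w-x\|^2$. On $B_{3\rho}$ we have $\phi\geq0$ and $0\preceq\nabla^2\phi\preceq(L-\mu)I$. Since $\nabla\phi(x)=0$, the point $w=y-\nabla\phi(y)/(L-\mu)$ is within distance $\|u\|$ of $y$, so it lies in $B_{3\rho}$. Thus $0\leq\phi(w)\leq\phi(y)-\|\nabla\phi(y)\|^2/(2(L-\mu))$. Since $\nabla\phi(y)=s-\mu u$, this reads
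\[
D(y,x)\geq\frac{\mu L\|u\|^2+\|s\|^2-2\mu\,s\cdot u}{2L(1-r^2)}.
\]
The claim follows from $2\mu\,s\cdot u\leq r(\mu L\|u\|^2+\|s\|^2)$.
\end{proof}

\begin{remark}
Suppose $f$ is $\mu$-strongly convex. The pairs $(x,Rx)$ are the pairs $m(a)\pm a$, where $m(a)$ minimizes $f(m+a)+f(m-a)$. Implicit differentiation gives
\[
\eps=\sup_a\|(H_++H_-)^{-1}(H_+-H_-)\|,\qquad H_\pm=\nabla^2f(m(a)\pm a).
\]
This formula does not depend on where the minimum lies. For example, let $f(x)=f_0(x)-b\cdot x$, where $f_0$ is even and has an $M$-Lipschitz Hessian. Then $\|m(a)\|\leq\|b\|/\mu$ and $\|H_+-H_-\|\leq2M\|m(a)\|$, so $\eps\leq M\|b\|/\mu^2$. Ridge-regularized logistic regression has this form, because $\log(1+e^{-u})=\log(2\cosh(u/2))-u/2$.
\end{remark}

\section{The asymmetry and the edge of stability}\label{sec:eos}
In this section we prove that GD settles into period one or two when the asymmetry is not too large. Note that $G^2(x)=x$ means $\nabla f(x)+\nabla f(G(x))=0$. So every 2-periodic solution consists of a point and its mirror point.

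\subsection{A one-dimensional analysis}
We start with the losses of~\cite[Theorem 1]{ma}, which is the case $k=1$ of the theorem below. We use Coppel's theorem~\cite{coppel}: if a continuous map of a compact interval into itself has no point of least period two, then each of its orbits converges to a fixed point.

\begin{theorem}\label{thm:1d}
Let $n=1$. Suppose that $f''$ is strictly increasing on $(-\infty,0]$, strictly decreasing on $[0,\infty)$, and tends to $0$ at $\pm\infty$. Suppose also that $k\leq4$. If $\eta\leq2/f''(0)$, every trajectory converges to $0$. If $\eta>2/f''(0)$, there is exactly one 2-periodic solution, and the trajectory converges to it for all but countably many $x_0$.
\end{theorem}

\begin{proof}
Take $\eta=1$. By assumption, $P$ is strictly decreasing for $g\leq0$ and strictly increasing for $g\geq0$.

We first exclude period four. Suppose $(x_t)$ has least period four. Let $g_t=f'(x_t)$ and $s_t=x_t-x_{t+2}=g_t+g_{t+1}$. Then $s_{t+2}=-s_t\neq0$, so after shifting the index we may assume $s_0,s_1>0$. Since $x_0>x_2$, we have $\gamma:=g_0-g_2=s_0-s_1>0$. Moreover,
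\[
g_3=-g_0-s_1,\qquad g_1=-g_2+s_1.
\]
Thus $[g_3,g_1]$ consists of the interval $J=[-g_0,-g_2]$, of length $\gamma$, and an interval of length $s_1$ on each side of it. By~\eqref{eqn:k1d},
\[
\int_JP\geq\frac1k\int_{g_2}^{g_0}P=\frac{s_0}k.
\]
The value of $P$ strictly between two points is less than the larger of its values at those points. Hence, in the interior of at least one of the two side intervals, $P>\max_JP\geq s_0/(k\gamma)$. It follows that
\[
s_1=x_1-x_3=\int_{g_3}^{g_1}P>\frac{s_0}k+\frac{s_0s_1}{k\gamma}=\frac{(\gamma+s_1)^2}{k\gamma}\geq\frac{4s_1}k,
\]
which contradicts $k\leq4$.

Since $f'(x)/x$ is positive and tends to $0$, we have $|G(x)|\leq|x|$ for large $|x|$. So $[-\rho,\rho]$ is invariant for all large $\rho$. By Coppel's theorem applied to $G^2$, every sequence $(x_{2t})$ converges to a fixed point of $G^2$.

Next we count the 2-periodic solutions. They are the pairs $\{X(g),X(-g)\}$ with $g>0$ and $h(g)=1$, where
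\[
h(g)=\frac{X(g)-X(-g)}g=\frac1g\int_0^g\big(P(\tau)+P(-\tau)\big)\,d\tau.
\]
The function $h$ is strictly increasing, and $h(0^+)=2/f''(0)$. It tends to infinity at the right end of $\Omega$, because $X\to\infty$ there if $\Omega$ is bounded, and $P\to\infty$ otherwise. Hence there is no 2-periodic solution if $f''(0)\leq2$, and exactly one if $f''(0)>2$.

In the latter case $|G'(0)|>1$, so a trajectory can converge to $0$ only by hitting it. Since $G'$ has at most two zeros, each point has at most three preimages. So only countably many trajectories hit $0$.
\end{proof}

\subsection{A multi-dimensional analysis}
In higher dimensions, excluding period four says little about the other trajectories. We work instead with the function
\begin{equation}\label{eqn:V}
V(x)=\|x-Rx\|^2-2\eta\big(f(x)+f(Rx)\big).
\end{equation}
For a trajectory with $\eta=1$, let $g_t=\nabla f(x_t)$, $z_t=Rx_t$, $V_t=V(x_t)$, and
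\begin{gather*}
p_t=x_{t+1}-z_t,\qquad q_t=x_t-z_{t+1},\qquad s_t=g_t+g_{t+1}=x_t-x_{t+2},\\
A_t=D(x_{t+1},z_t),\qquad \tilde A_t=D(z_{t+1},x_t),\qquad E_t=A_t+\tilde A_t.
\end{gather*}
All six displayed quantities vanish on a 2-periodic solution.

\begin{lemma}\label{lm:energy}
For $\eta=1$ we have
\begin{equation}\label{eqn:energy}
V_{t+1}-V_t=\|q_t\|^2-\|p_t\|^2-2E_t,
\end{equation}
and $\|\nabla V(x_t)\|\leq2(1+k)\|p_t\|$.
\end{lemma}

\begin{proof}
Since $\nabla f(z_t)=-g_t$, the definition of $D$ gives
\[
E_t=f(x_{t+1})+f(z_{t+1})-f(x_t)-f(z_t)+g_t\cdot(p_t+q_t).
\]
Also $x_t-z_t=p_t+g_t$ and $x_{t+1}-z_{t+1}=q_t-g_t$, so
\[
\|x_{t+1}-z_{t+1}\|^2-\|x_t-z_t\|^2=\|q_t\|^2-\|p_t\|^2-2g_t\cdot(p_t+q_t).
\]
Together these give~\eqref{eqn:energy}. By the chain rule, $\nabla V(x_t)=2(I-DR(x_t))^T(x_t-z_t-g_t)$. The last factor is $p_t$, and $\|DR\|\leq k$ by Lemma~\ref{lm:mirror}.
\end{proof}

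If $f$ is even, then $p_t=q_t$ and $V$ never increases. Otherwise the term $\|q_t\|^2-\|p_t\|^2$ can exceed the dissipation $2E_t$. The main step below shows that it largely cancels over two consecutive iterations.

We also need to know that unstable solutions are rarely reached. Call $\eta$ {\it regular} if the set $Z_\eta=\{x:\det(I-\eta\nabla^2f(x))=0\}$ has measure zero. Each $x$ belongs to at most $n$ of the sets $Z_\eta$, so their measures inside any ball have a finite sum. Hence all but countably many $\eta$ are regular. The next lemma is a version of the usual saddle-avoidance argument~\cite{lee,panageas}.

\begin{lemma}\label{lm:null}
Let $\eta$ be regular. Consider the $x_0$ for which $x_{2t}$ converges to a point where the Jacobian of $G^2$ has spectral radius greater than $1$. These $x_0$ form a set of measure zero.
\end{lemma}

\begin{proof}
Let $\bar x$ be a fixed point of $G^2$ whose Jacobian $M$ has spectral radius greater than $1$. Split $\RR^n=F\oplus F'$ into the invariant subspaces for the eigenvalues of modulus $>1$ and $\leq1$. Choose $\delta>0$ and norms such that $|Mv|\geq(1+3\delta)|v|$ on $F$ and $|Mv|\leq(1+\delta)|v|$ on $F'$, and use the maximum of the two norms on $\RR^n$. On a small closed ball $U$ around $\bar x$, the map $G^2-M$ is $\delta$-Lipschitz.

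Let $\Lambda$ be the closed set of points whose $G^2$-orbit stays in $U$. Suppose that the difference of two points of $\Lambda$ has an $F$-component at least as large as its $F'$-component. Applying $G^2$ preserves this property and multiplies the norm of the $F$-component by at least $1+2\delta$. Since $U$ is bounded, the two points coincide. So $\Lambda$ meets each translate of $F$ at most once, and it is null by Fubini's theorem.

The interiors of countably many such balls cover all the points $\bar x$. Every trajectory in the statement enters one of the corresponding sets $\Lambda$. Finally, $G$ is a local diffeomorphism outside the null set $Z_\eta$, so preimages of null sets under $G$ are null.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $(x_t)$ be a GD trajectory that eventually stays in $B_\rho$. Suppose $\mu I\preceq\nabla^2f\preceq LI$ on $B_{3k\rho}$ with $\mu>0$, and let $\kappa=L/\mu$. Assume one of the conditions
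\[
\text{\rm(i)}\quad\frac{2\eps}{1+\eps}<\eta\mu,\qquad\qquad\text{\rm(ii)}\quad\eps\leq\frac{\sqrt2}{\sqrt\kappa+4}.
\]
Then the following hold.
\begin{enumerate}
\item[\rm(a)] $\sum_t\big(\|x_{t+2}-x_t\|^2+\|x_{t+1}-Rx_t\|^2\big)<\infty$. In particular, every limit point $x$ satisfies $G(x)=Rx$ and $G^2(x)=x$.
\item[\rm(b)] If $f$ is real analytic, or $G^2$ has finitely many fixed points, then $x_{2t}$ and $x_{2t+1}$ converge. Thus the trajectory converges to $0$ or to a single 2-periodic solution.
\item[\rm(c)] If $\eta$ is regular and $\eta>2/\lmax(\nabla^2f(0))$, then the limit is $0$ only for a zero-measure set of $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta=1$ and discard the finitely many iterates before the trajectory stays in $B_\rho$. Then $x_t,z_t\in B_{k\rho}$. Applying Lemma~\ref{lm:interp} to $A_t$ and $\tilde A_t$ gives
\begin{equation}\label{eqn:diss}
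\frac\mu2\big(\|p_t\|^2+\|q_t\|^2\big)+\frac1L\|s_t\|^2\leq(1+\kappa^{-1/2})E_t.
\end{equation}
We first construct a sequence $W_t$ such that, for constants $c,C>0$,
\begin{equation}\label{eqn:lyap}
W_{t+1}-W_t\leq-cE_t,\qquad|W_t-V_t|\leq CE_t.
\end{equation}

\noindent\textbf{Case 1: condition (i) holds.}

The condition reads $1-1/k<\mu$. Strong convexity gives $\tilde A_t\geq\frac\mu2\|q_t\|^2$, and Lemma~\ref{lm:mirror} gives $A_t\geq\tilde A_t/k$ and $\|p_t\|\geq\|q_t\|/k$. Therefore
\[
\|q_t\|^2-\|p_t\|^2\leq\Big(1-\frac1k\Big)\Big(1+\frac1k\Big)\|q_t\|^2\leq\Big(1-\frac1k\Big)\frac{2E_t}\mu.
\]
By~\eqref{eqn:energy}, we can take $W_t=V_t$ and $c=2-2(1-1/k)/\mu>0$.

\medskip
\noindent\textbf{Case 2: condition (ii) holds.}

Fix $t$. Write $p,q,s$ for $p_t,q_t,s_t$ and $p',q'$ for $p_{t+1},q_{t+1}$, and let $\tilde s=z_{t+2}-z_t$. Then $s=q-p'$ and $\tilde s=p-q'$. Inequality~\eqref{eqn:asym} for the pair $x_t,x_{t+2}$, followed by the triangle inequality, gives
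\begin{equation}\label{eqn:ss}
\|s-\tilde s\|\leq\eps\|s+\tilde s\|,\qquad\|s+\tilde s\|\leq\frac2{1-\eps}\min\{\|s\|,\|\tilde s\|\}.
\end{equation}
By~\eqref{eqn:energy}, we have $V_{t+2}-V_t=\Delta-2(E_t+E_{t+1})$, where
\begin{align}
\Delta&=\|q\|^2-\|p'\|^2-\|p\|^2+\|q'\|^2=s\cdot(q+p')-\tilde s\cdot(p+q')\nonumber\\
&=(s-\tilde s)\cdot(p+q')+s\cdot(q-p)+s\cdot(p'-q').\label{eqn:Delta}
\end{align}
We bound the last two terms using Lemma~\ref{lm:mirror}. First,
\[
s\cdot q=D(x_t,z_{t+1})+D(z_{t+1},x_t),\qquad s\cdot p=D(z_t,x_{t+1})+D(x_{t+1},z_t).
\]
These two sums are mirror images term by term, so
\begin{equation}\label{eqn:term2}
s\cdot(q-p)\leq\eps\,s\cdot(q+p).
\end{equation}
Next, let $N=D(x_{t+2},x_t)$ and $\tilde N=D(z_{t+2},z_t)$. We use the identity
\[
D(w,u)=D(w,v)+D(v,u)+(\nabla f(v)-\nabla f(u))\cdot(w-v),
\]
with $v=z_{t+1}$ for $N$ and $v=x_{t+1}$ for $\tilde N$. It gives
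\[
N=A_{t+1}+\tilde A_t-s\cdot p',\qquad\tilde N=\tilde A_{t+1}+A_t-s\cdot q'.
\]
Subtracting, and applying Lemma~\ref{lm:mirror} three times, we obtain
\begin{align}
s\cdot(p'-q')&=(\tilde N-N)+(A_{t+1}-\tilde A_{t+1})+(\tilde A_t-A_t)\nonumber\\
&\leq\eps(N+\tilde N+E_t+E_{t+1})=2\eps(E_t+E_{t+1})-\eps\,s\cdot(p'+q').\label{eqn:term3}
\end{align}
Note that $q+p-p'-q'=s+\tilde s$. Substituting~\eqref{eqn:term2} and~\eqref{eqn:term3} into~\eqref{eqn:Delta} and using~\eqref{eqn:ss}, we get
\begin{align*}
\Delta-2\eps(E_t+E_{t+1})&\leq\eps\|s+\tilde s\|\,\|p+q'\|+\eps\|s\|\,\|s+\tilde s\|\\
&\leq\frac{2\eps}{1-\eps}\|s\|\big(\|p+q'\|+\|p-q'\|\big)\\
&\leq\frac{4\eps}{1-\eps}\|s\|\sqrt{\|p\|^2+\|q'\|^2}.
\end{align*}
The last step uses the parallelogram law. For any $Y\geq0$ we have $\|s\|Y\leq\sqrt{\kappa/2}\,\big(\frac\mu2Y^2+\frac1L\|s\|^2\big)$. Hence, with $K=\sqrt{2\kappa}\,\eps/(1-\eps)$,
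\[
\frac{V_{t+2}-V_t}2\leq K\Big(\frac\mu2\big(\|p_t\|^2+\|q_{t+1}\|^2\big)+\frac1L\|s_t\|^2\Big)-(1-\eps)(E_t+E_{t+1}).
\]
Now define
\[
W_t=\frac{V_t+V_{t+1}}2+(1-\eps)E_t-\frac{K\mu}2\|q_t\|^2.
\]
The previous inequality and~\eqref{eqn:diss} give
\[
W_{t+1}-W_t\leq K\Big(\frac\mu2\big(\|p_t\|^2+\|q_t\|^2\big)+\frac1L\|s_t\|^2\Big)-2(1-\eps)E_t\leq-cE_t,
\]
where
\[
c=\frac{2(1-\eps)^2-\sqrt2\,\eps(\sqrt\kappa+1)}{1-\eps}.
\]
If $\eps=0$, then $c=2$. If $\eps>0$, condition (ii) gives $\sqrt2\,\eps(\sqrt\kappa+1)\leq2-3\sqrt2\,\eps<2(1-\eps)^2$, so again $c>0$. The bound $|W_t-V_t|\leq CE_t$ follows from~\eqref{eqn:energy} and~\eqref{eqn:diss}. This proves~\eqref{eqn:lyap} in both cases.

\medskip
The trajectory is bounded, so $W_t$ is bounded. By~\eqref{eqn:lyap}, $\sum_tE_t<\infty$, and $W_t$ and $V_t$ converge to a common limit $V_\infty$. Part (a) now follows from~\eqref{eqn:diss}.

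For (b), the limit set of $(x_{2t})$ is connected, because the sequence is bounded and its increments tend to $0$. If $G^2$ has finitely many fixed points, this set is a single point.

If $f$ is analytic, we follow the standard \L ojasiewicz argument~\cite{absil}. The map $R$ is analytic by the inverse function theorem, and hence so is $V$. The \L ojasiewicz inequality~\cite{loj} states that near any point $\bar x$, an analytic function satisfies $|V-V(\bar x)|^\theta\leq C\|\nabla V\|$ for some $\theta\in[1/2,1)$ and $C>0$. The limit set of $(x_t)$ is compact and $V=V_\infty$ on it. Cover it by finitely many such neighborhoods and take the largest $\theta$. With Lemma~\ref{lm:energy} and~\eqref{eqn:diss}, we obtain $|V_t-V_\infty|^\theta\leq C\sqrt{E_t}$ for large $t$. Here and below $C$ may change from line to line.

Let $S_t=\sum_{j\geq t}E_j$. By~\eqref{eqn:lyap}, $S_t\leq(W_t-V_\infty)/c\leq C(|V_t-V_\infty|+E_t)$. Since $\theta\geq1/2$ and $E_t\to0$, this gives $S_t^\theta\leq C\sqrt{E_t}$ for large $t$. Whenever $E_t>0$, it follows that
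\[
\sqrt{E_t}\leq C\,\frac{S_t-S_{t+1}}{S_t^\theta}\leq\frac C{1-\theta}\big(S_t^{1-\theta}-S_{t+1}^{1-\theta}\big).
\]
So $\sum_t\sqrt{E_t}<\infty$, and~\eqref{eqn:diss} gives $\sum_t\|x_{t+2}-x_t\|<\infty$. This proves (b).

Part (c) is Lemma~\ref{lm:null} at the point $0$, where the Jacobian of $G^2$ is $(I-\eta\nabla^2f(0))^2$.
\end{proof}

\begin{remark}
Boundedness has to be assumed, since GD can diverge on a quadratic. Subquadratic growth supplies it. If $\|\nabla f(x)\|/\|x\|\to0$ as $\|x\|\to\infty$ and $\nabla f(x)\cdot x\geq c\|\nabla f(x)\|\|x\|$ for some $c>0$, then by~\cite[Theorem 3]{ma} every trajectory eventually stays in a ball that does not depend on $x_0$. If (i) or (ii) holds for that ball, Theorem~\ref{thm:main} describes all trajectories at once. The curvature is allowed to vanish at infinity.
\end{remark}

\subsection{Even losses without separability}
When $f$ is even, condition (i) holds on every ball, and Theorem~\ref{thm:main} takes a simpler form. The fixed points of $G^2$ now form the set $C_\eta=\{x:\eta\nabla f(x)=2x\}$.

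\begin{theorem}\label{thm:even}
Let $f$ be even, with $f(x)/\|x\|^2\to0$ as $\|x\|\to\infty$, and let $\eta>0$ be arbitrary.
\begin{enumerate}
\item[\rm(a)] Every trajectory is bounded, $x_t+x_{t+1}\to0$, and all limit points lie in $C_\eta$. If $f$ is analytic or $C_\eta$ is finite, then $(-1)^tx_t$ converges to a point $x_\eta\in C_\eta$, which may depend on $x_0$.
\item[\rm(b)] Suppose that $f$ is analytic, or that $C_\eta$ is finite and $\eta$ is regular. For almost every $x_0$, we have $\lmax(\nabla^2f(x_\eta))\leq2/\eta$, and hence $x_\eta\neq0$ if $\eta>2/\lmax(\nabla^2f(0))$.
\item[\rm(c)] Suppose that $v^T\nabla^2f(\tau v)v$ is strictly decreasing in $\tau\geq0$ for every $v\neq0$. If $\eta\leq2/\lmax(\nabla^2f(0))$, every trajectory converges to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $V(x)=4(\|x\|^2-\eta f(x))$, which tends to infinity with $\|x\|$. It is nonincreasing along trajectories by~\eqref{eqn:energy}, since $p_t=q_t$. So every trajectory is bounded, and (a) follows from Theorem~\ref{thm:main}.

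The Jacobian of $G^2$ at $x_\eta$ is $(I-\eta\nabla^2f(x_\eta))^2$. So (b) follows from Lemma~\ref{lm:null}, once we check that every $\eta$ is regular for analytic $f$. The function $\frac14\|x\|^2-\eta f(x)$ attains its minimum, and $\eta\nabla^2f\preceq\frac12I$ at a minimizer. Thus the analytic function $\det(I-\eta\nabla^2f)$ is not identically zero, and its zero set is null.

Under the assumptions of (c), every $x\neq0$ satisfies
\[
x\cdot\nabla f(x)=\int_0^1x^T\nabla^2f(\tau x)x\,d\tau<x^T\nabla^2f(0)x\leq\frac2\eta\|x\|^2.
\]
Hence $C_\eta=\{0\}$, and (a) gives $x_t\to0$.
\end{proof}

Theorem~\ref{thm:even} locates the edge of stability. If $x_\eta\neq0$, the average of the Hessian over the segment $[-x_\eta,x_\eta]$ has the eigenvector $x_\eta$ with eigenvalue exactly $2/\eta$. So the sharpness is at least $2/\eta$ somewhere on the segment that GD jumps across, while by (b) it is typically at most $2/\eta$ at the two ends.

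\begin{remark}
Theorem~\ref{thm:even} contains the separable result~\cite[Theorem 2]{ma}. For those losses $C_\eta$ has at most $3^n$ points, and $Z_\eta$ lies in finitely many hyperplanes.

For a non-separable example, let $f(w)=\sum_i\ell(a_i\cdot w-y_i)$ with $\ell(u)=\log\cosh u$ or $\ell(u)=\sqrt{1+u^2}-1$. The inputs $a_i$ are arbitrary and not all zero, and we assume only that the data can be fitted exactly. GD moves in the affine space $w_0+\operatorname{span}\{a_i\}$, which contains exactly one exact fit. Restricted to this space and centered at that point, $f$ is analytic and satisfies all assumptions of Theorem~\ref{thm:even}. Let $\lambda=\lmax(\sum_ia_ia_i^T)$. Then GD converges to an exact fit from every initialization if $\eta\leq2/\lambda$, and to a 2-periodic solution from almost every initialization if $\eta>2/\lambda$.
\end{remark}

\section{The origin of longer periods from asymmetry}\label{sec:sharp}
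In this section we show that the thresholds of Section~\ref{sec:eos} are sharp. We build one-dimensional losses from their inverse curvature $P$. Given a smooth $P:\RR\to\RR$ with $\inf P>0$, let $X(g)=\int_0^gP$, and define $f_P$ by $f_P(0)=0$ and $f_P'=X^{-1}$. Then $\Omega=\RR$ and $f_P''(X(g))=1/P(g)$. The advantage of this description is that, once the gradients along an orbit are fixed, periodicity is a linear condition on $P$.

For $a,\gamma>0$, put
\[
g_0=a+1+\gamma,\qquad g_1=-a,\qquad g_2=a+1,\qquad g_3=-(a+2+\gamma),
\]
and
\[
\cI(P)=\Big(\int_{g_3}^{g_1}P,\ \int_{g_1}^{g_2}P,\ \int_{g_2}^{g_0}P\Big).
\]

\begin{lemma}\label{lm:cycle}
Let $\cP$ be a convex set of smooth functions with $\inf P>0$ and $P(g_3)=1$. Suppose that the closure of $\cI(\cP)$ contains a neighborhood of $(1,a,1+\gamma)$. Then for some $P\in\cP$, GD on $f_P$ with $\eta=1$ has an attracting solution of least period four.
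\end{lemma}

\begin{proof}
A convex subset of $\RR^3$ has the same interior as its closure. So $\cI(P)=(1,a,1+\gamma)$ for some $P\in\cP$. The four distinct points $x_t=X(g_t)$ satisfy $x_1-x_3=1$, $x_2-x_1=a$ and $x_0-x_2=1+\gamma$. Therefore $x_t-x_{t+1}=g_t$, with indices modulo $4$. The solution is attracting because $G'(x_3)=1-1/P(g_3)=0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\eta>0$. Each of the following classes contains a smooth loss on which GD has an attracting solution of least period four.
\begin{enumerate}
\item[\rm(a)] For any $k_0>4$: the losses of Theorem~\ref{thm:1d}, with $k\leq k_0$ in place of $k\leq4$.
\item[\rm(b)] For any $n\geq1$: the losses with $\mu I\preceq\nabla^2f\preceq LI$ on $\RR^n$ and $k\leq k_0$, provided that $0<\eta\mu<1$, $\eta L>2$, and
\[
\frac1{(1-\eta\mu)\big(1-\frac2{\eta L}\big)}<k_0\leq\frac L\mu.
\]
\end{enumerate}
\end{theorem}

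\begin{proof}
Take $\eta=1$. In both parts we use step functions with three values $\alpha,\beta_-,\beta_+$, on which $\cI$ is a linear isomorphism. We find values with $\cI=(1,a,1+\gamma)$, and show that all step functions with nearby values are limits in $L^1([g_3,g_0])$ of members of a suitable $\cP$. Lemma~\ref{lm:cycle} then applies, and~\eqref{eqn:k1d} bounds $k$.

\medskip
\noindent\textbf{Part (a).}
Let $\gamma=1$. Let $\cP$ consist of the smooth positive $P$ that are strictly decreasing on $(-\infty,0]$, strictly increasing on $[0,\infty)$, tend to infinity at $\pm\infty$, and satisfy $P(g_3)=1$ and $P(-g)\leq k_0P(g)$ for all $g$. This set is convex.

Consider the step function equal to $\alpha$ for $|g|\leq g_2$, to $\beta_-$ for $g<-g_2$, and to $\beta_+$ for $g>g_2$. It has $\cI=(\alpha+2\beta_-,\,(2a+1)\alpha,\,\beta_+)$, which equals $(1,a,2)$ for
\[
\alpha=\frac a{2a+1},\qquad\beta_-=\frac{1-\alpha}2,\qquad\beta_+=2.
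\]
As $a\to0$ we have $\beta_+/\beta_-\to4$. Fix $a$ so small that
\begin{equation}\label{eqn:open1}
0<\alpha<\beta_-<1<\beta_+<k_0\beta_-.
\end{equation}
Now take any three values satisfying the open conditions~\eqref{eqn:open1}. For small $\delta>0$, let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,g_2]$ and to $1$ on $[g_2+\delta,\infty)$. Define
\[
P(g)=\alpha+(\beta_\pm-\alpha)\chi(|g|)+\delta g^2+(1-\beta_--\delta g_3^2)(g/g_3)^{2j}\qquad\text{for }\pm g\geq0,
\]
where $j$ is a positive integer. Then $P\in\cP$. Since $g_0<|g_3|$, it tends to the step function in $L^1([g_3,g_0])$ as $\delta\to0$ and $j\to\infty$.

\medskip
\noindent\textbf{Part (b).}
First let $n=1$. Choose $\alpha\in(1/L,1/2)$ close to $1/L$ and $\beta_+\in(1,1/\mu)$ close to $1/\mu$, and put
\[
a=\frac\alpha{1-2\alpha},\qquad\gamma=\frac1{\beta_+-1},\qquad\beta_-=(1-2\alpha)(\beta_+-1).
\]
As $\alpha\to1/L$ and $\beta_+\to1/\mu$, the value $\beta_-$ tends to $(1-2/L)(1-\mu)/\mu>1/(k_0\mu)\geq1/L$. So the choice can be made such that
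\begin{equation}\label{eqn:open2}
\alpha,\beta_-,\beta_+\in(1/L,1/\mu),\qquad\beta_-<\beta_+<k_0\beta_-.
\end{equation}
Fix these $a$ and $\gamma$. Let $\cP$ be the convex set of smooth $P$ with $1/L\leq P\leq1/\mu$, $P(g_3)=1$, and $P(-g)\leq k_0P(g)$ for all $g$.

Consider the step function equal to $\beta_+$ on $[g_2,g_0]$, to $\beta_-$ on $[-g_0,-g_2]$, and to $\alpha$ elsewhere. It has $\cI=(2\alpha+\gamma\beta_-,\,(2a+1)\alpha,\,\gamma\beta_+)$, which equals $(1,a,1+\gamma)$ at the chosen values. Now take any three values satisfying~\eqref{eqn:open2}. Convolve the step function with a narrow even mollifier to get $Q$. Let $P=(1-\chi)Q+\chi$, where $\chi:\RR\to[0,1]$ is smooth, even, supported near $\pm g_3$, and equal to $1$ at $\pm g_3$. Both operations preserve the inequalities that define $\cP$, since $1/L<1<1/\mu$. So $P\in\cP$, and $P$ is as close as we like to the step function in $L^1([g_3,g_0])$.

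For $n>1$, use $f(u,v)=f_P(u)+\frac12\|v\|^2$ with $v\in\RR^{n-1}$. This changes neither the Hessian bounds nor the asymmetry, and GD sets $v$ to zero in one step.
\end{proof}

Part (a) shows that the constant $4$ in Theorem~\ref{thm:1d} is optimal. Condition (i) of Theorem~\ref{thm:main} is equivalent to $k(1-\eta\mu)<1$. Whenever $k_0(1-\eta\mu)>1$, part (b) applies with $L$ large. So, apart from the case of equality, (i) is the best condition that does not involve $L$. The last result identifies the best condition that does not involve $\eta$.

\begin{corollary}\label{cor:sharp}
Let $\eps_n^*(\kappa)$ be the supremum of the $\eps_0\in[0,1)$ with the following property: for every $f$ on $\RR^n$ with asymmetry at most $\eps_0$ and $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$, and for every $\eta>0$, all bounded trajectories satisfy $x_{t+2}-x_t\to0$. For all $n\geq1$ and $\kappa\geq6$,
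\[
\frac{\sqrt2}{\sqrt\kappa+4}\leq\eps_n^*(\kappa)\leq\frac{\sqrt2}{\sqrt\kappa-1}.
\]
In particular, $\eps_n^*(\kappa)=\sqrt{2/\kappa}+O(1/\kappa)$, uniformly in the dimension.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $\sigma=\sqrt{2/\kappa}$, $\eta=1$, $\mu=\sigma$ and $L=2/\sigma$. Then $L/\mu=\kappa$. Since $\sqrt\kappa>1+\sqrt2$, we have $(1-\sigma)^{-2}<\kappa$. So Theorem~\ref{thm:sharp}(b) applies to every $k_0$ slightly larger than $(1-\sigma)^{-2}$. Using $\eps=(k-1)/(k+1)$, we obtain
\[
\eps_n^*(\kappa)\leq\frac{1-(1-\sigma)^2}{1+(1-\sigma)^2}<\frac\sigma{1-\sigma/2}<\frac{\sqrt2}{\sqrt\kappa-1}.\qedhere
\]
\end{proof}

\section{Summary}\label{sec:summary}
The period-two behavior found in~\cite{ma} needs neither separability nor exact symmetry. In any dimension, it holds for all bounded trajectories and all learning rates up to an asymmetry of $\sqrt{2/\kappa}+O(1/\kappa)$, and it can fail on an open set of initializations beyond that. For one-dimensional losses whose curvature decreases away from the minimum, the exact tolerance is a curvature ratio of $4$.

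Some questions remain. We determine $\eps_n^*(\kappa)$ only up to $O(1/\kappa)$, and we do not know whether its exact value depends on $n$. For losses in several variables that are only twice continuously differentiable, we prove convergence to the set of solutions of period at most two, and convergence to a single one only when that set is finite. Our arguments also rely on convexity and on exact gradients, so they do not cover nonconvex losses or SGD.

\begin{thebibliography}{99}

\bibitem{absil}
P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
{\em SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{bartlett}
P. L. Bartlett, P. M. Long, and O. Bousquet.
The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima.
arXiv:2210.01513, 2022.

\bibitem{chen}
L. Chen and J. Bruna.
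Beyond the edge of stability via two-step gradient updates.
In {\em ICML}, 2023. arXiv:2206.04172.

\bibitem{cohen}
J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
In {\em ICLR}, 2021.

\bibitem{coppel}
W. A. Coppel.
The solution of equations by iteration.
{\em Proceedings of the Cambridge Philosophical Society}, 51:41--43, 1955.

\bibitem{gan}
E. Gan.
Product-stability: provable convergence for gradient descent on the edge of stability.
arXiv:2604.02653, 2026.

\bibitem{lee}
J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht.
Gradient descent only converges to minimizers.
In {\em COLT}, 2016.

\bibitem{litman}
E. Litman.
The origin of edge of stability.
arXiv:2604.20446, 2026.

\bibitem{loj}
S. \L ojasiewicz.
{\em Ensembles semi-analytiques}.
IHES lecture notes, 1965.

\bibitem{ma}
C. Ma, D. Kunin, L. Wu, and L. Ying.
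Beyond the quadratic approximation: the multiscale structure of neural network loss landscapes.
arXiv:2204.11326, 2022.

\bibitem{macdonald}
L. E. MacDonald and R. Vidal.
Dynamics of gradient descent with large step size near a manifold of flat minima.
arXiv:2607.08380, 2026.

\bibitem{marcus}
C. M. Marcus and R. M. Westervelt.
Dynamics of iterated-map neural networks.
{\em Physical Review A}, 40(1):501--504, 1989.

\bibitem{meng}
S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa.
Gradient descent on logistic regression with non-separable data and large step sizes.
arXiv:2406.05033, 2024.

\bibitem{mulayoff}
R. Mulayoff and S. U. Stich.
On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials.
arXiv:2602.14789, 2026.

\bibitem{panageas}
I. Panageas and G. Piliouras.
Gradient descent only converges to minimizers: non-isolated critical points and invariant regions.
In {\em ITCS}, 2017.

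\bibitem{poljak}
S. Poljak and D. Turz\'ik.
On an application of convexity to discrete systems.
{\em Discrete Applied Mathematics}, 13:27--32, 1986.

\bibitem{rockafellar}
R. T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{taylor}
A. B. Taylor, J. M. Hendrickx, and F. Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
{\em Mathematical Programming}, 161:307--345, 2017.

\end{thebibliography}

\end{document}
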